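# Quasi-Analyticity and the Existence of Noise-Adapted Optimal Policies in Chance-Constrained Path Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patil, Duarte, Bisetti and Tanaka solve a continuous-time chance-constrained stochastic optimal control (SOC) problem by duality, under the path integral condition that matches noise to control cost. We ask how regular the dynamics must be for the optimum to be attained by a policy adapted to the driving noise, as it is when the closed loop has a strong solution. Among the standard Denjoy–Carleman classes, attainment is guaranteed exactly for the quasi-analytic ones. For such dynamics, including real-analytic ones, every feasible problem with smooth running cost, bounded terminal cost and bounded open safe set has an optimal feedback from every interior state. Every other class, including each Gevrey class, contains a periodic gain for which a double integrator, in a planar region with continuous boundary, has no optimal policy. This happens from every initial state and time, for every horizon of at least one period, and for every risk tolerance below the uncontrolled risk. In three dimensions the safe set can be a ball, for initial states on a surface. In all these examples the duality gap is zero and a weak optimum exists, but the entire noise path does not determine whether the system fails.

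**Index Terms.** Chance constraints, path integral control, strong solutions, quasi-analytic classes.

## I. Introduction

### A. Motivation

A feedback law is expected to turn each disturbance into a trajectory. For a stochastic differential equation (SDE), this means that the closed loop has a strong solution.

Patil et al. [1] minimize an expected cost subject to a bound on the probability of leaving a safe set. Under the matching condition of path integral control [2], they express an optimal feedback through a Feynman–Kac expectation [1, Theorems 2 and 3]. They allow degenerate noise and any bounded open safe set, and strong solvability is a standing hypothesis. The later work [3] assumes that the optimal closed-loop drift is Lipschitz.

These hypotheses concern the unknown optimal feedback. One would like to replace them by conditions on the given dynamics. We determine how far this can be done by smoothness conditions. Our examples do not contradict [1] if its standing hypothesis is read as covering the optimal closed loop. They show that this hypothesis does not follow from infinite differentiability of the data.

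### B. Literature Review

The link between quadratic control cost and relative entropy is classical. Föllmer [4] constructs the optimal drift in the weak sense, and Boué and Dupuis [5] show that noise-adapted controls give the same infimum. Attainment is a separate question. Following Baudoin [7], Lehec [6, Section 2.3] proves it for sufficiently regular densities that depend on finitely many times. Üstünel [8] relates the entropy identity to invertibility of adapted shifts.

For general path functionals the optimal drift need not give a strong solution, by the examples of Tsirelson [9] and of Dubins et al. [10]. Control problems whose optimal equations have no strong solution appear in [11] and [12]. Recently, Hess-Childs and Rowan [13] and Luo and Zhao [14] constructed singular Markov drifts with no strong solution. These works use path-dependent data, control of the diffusion coefficient, or a drift that is chosen freely. Here the control acts on the drift, the system is smooth, and the feedback is dictated by an exit probability. We know of no earlier counterexample in this setting, or of a regularity threshold for it.

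We borrow from [9] the use of infinitely many stages accumulating at one instant. That smooth Kolmogorov equations can have rough solutions when they are not hypoelliptic is known from [15]. Our existence proof combines Nagano's theorem [16], whose quasi-analytic form appears in [17], with Hörmander's theorem [19]. The study of degenerate diffusions on integral manifolds goes back at least to [18].

### C. Contributions

All results assume the matching condition and concern policies adapted to the noise.

1. For quasi-analytic dynamics, an optimal Markov feedback exists without ellipticity and without any regularity of the boundary (Theorem 1).
2. In every non-quasi-analytic class, we construct one planar linear system and one safe set for which no optimal policy exists from any initial state, once the horizon covers a period and the constraint has any effect. Moreover, the failure events of near-optimal policies cannot converge (Theorem 2). This is the main result.
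3. Quasi-analyticity remains necessary when the safe set is required to be a ball (Theorem 3).

### Notation

We write $P$ for Wiener measure and $\mathbb P$ for the probability on the space that carries the controlled system. The symbol $\mathbb 1_E$ is the indicator of $E$, $\triangle$ is symmetric difference, and $\Sigma^\dagger$ is the left pseudo-inverse of $\Sigma$.

## II. Preliminaries

### A. Dynamics and Failure

Let $\mathcal X_s\subset\mathbb R^n$ be bounded and open, and let $w$ be a $d$-dimensional Wiener process. Consider
$$dx=f(x,t)\,dt+G(x,t)u\,dt+\Sigma(x,t)\,dw,\qquad x(t_0)=x_0\in\mathcal X_s. \tag{1}$$
The failure event $F$ is that $x(t)\notin\mathcal X_s$ for some $t\le T$, and $P_{\rm fail}(u)=\mathbb P(F)$. Let $t_f$ be the smaller of $T$ and the exit time.

### B. Policies

A *policy* is a process $u$ that is progressively measurable for the completed filtration of $w$ and has finite energy, $\mathbb E\int_{t_0}^{t_f}|u|^2dt<\infty$. This covers every finite-energy feedback, with or without memory, whose closed loop has a strong solution.

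A *weak policy* may instead be adapted to any filtration, on any probability space, for which $w$ is a Wiener process. We set $u=0$ after $t_f$ and let the state continue to evolve.

### C. Regularity Classes

Throughout, $M=(M_j)$ is a sequence with $1=M_0\le M_1$, $M_j^2\le M_{j-1}M_{j+1}$, and $M_{j+1}\le C^{j+1}M_j$ for some $C$. The Denjoy–Carleman class $C\{M\}$ consists of the smooth functions $g$ that satisfy, on each compact set, a bound
$$|\partial^\alpha g|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha .$$
It is closed under products, differentiation, composition and the solution of ordinary differential equations [21].

The class is *quasi-analytic* if a member whose derivatives all vanish at one point of an interval vanishes on that interval. By the Denjoy–Carleman theorem [20, Theorem 1.3.8], this holds exactly when $\sum_{j\ge1} M_{j-1}/(jM_j)=\infty$. The real-analytic class, $M_j=1$, is quasi-analytic. The Gevrey classes, $M_j=(j!)^{s-1}$ with $s>1$, are not.

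If the class is not quasi-analytic, every open interval supports a function $\varphi\ge0$ with
$$\int\varphi=1,\qquad |\varphi^{(j)}|\le C_\varphi\,2^j j!\,M_j\quad(j\ge0). \tag{2}$$
To obtain it, convolve the uniform densities of widths $\epsilon$ and $\min\{\epsilon,M_{j-1}/(jM_j)\}$, $j\ge1$, with $\epsilon$ small [20, Theorem 1.3.5].

## III. Problem Formulation

### A. Chance-Constrained SOC Problem

**Problem 1.** Given $\Delta\in(0,1)$, minimize
$$C(u)=\mathbb E\Big[\psi(x(T))\mathbb 1_{F^c}+\int_{t_0}^{t_f}\big(\tfrac12u^\top Ru+V\big)dt\Big]$$
over policies with $P_{\rm fail}(u)\le\Delta$. Denote the infimum by $C^*$.

**Assumption 1.** The functions $f,G,\Sigma,R,V$ are smooth on $\mathbb R^n\times\mathbb R$, and $\psi$ is bounded and Borel. Both $f$ and $\Sigma$ are Lipschitz in $x$, uniformly on bounded time intervals. The matrix $\Sigma$ has full column rank, $R$ is positive definite, and $\Sigma\Sigma^\top=\lambda GR^{-1}G^\top$ for a constant $\lambda>0$.

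**Assumption 2.** $P_{\rm fail}(0)<1$.

Assumption 2 is necessary for feasibility, because finite-energy controls give path laws that are absolutely continuous with respect to the uncontrolled law.

The matching condition allows a normalization. For any input $u$, the vector $\bar u=\Sigma^\dagger Gu$ satisfies $\Sigma\bar u=Gu$ and $\lambda|\bar u|^2\le u^\top Ru$. Given $\bar u$, equality holds exactly for $u=\lambda R^{-1}G^\top(\Sigma^\dagger)^\top\bar u$. We therefore take $G=\Sigma$ and $R=\lambda I$ from now on. The state is then the uncontrolled solution map applied to
$$X(t)=w(t)+\int_{t_0}^tu\,ds .$$

### B. Dual Problem and the Optimal Law

View $F$ and $S=\psi(x(T))\mathbb 1_{F^c}+\int_{t_0}^{t_f}V\,dt$ as functionals of $X$. For a multiplier $\eta\ge0$, put $c=e^{-\eta/\lambda}$ and
$$D(t)=\mathbb E_P\big[e^{-S/\lambda}(\mathbb 1_{F^c}+c\mathbb 1_F)\,\big|\,X(s),\,s\le t\big].$$
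This martingale lies between two positive constants. Write $dD=D\,b(t,X)^\top dX$, and let $Q_c$ have density $D(T)/D(t_0)$ with respect to $P$. With $Z_s=\mathbb E_P[e^{-S/\lambda}\mathbb 1_{F^c}]$ and $Z_f=\mathbb E_P[e^{-S/\lambda}\mathbb 1_F]$, we have
$$Q_c(F)=\frac{cZ_f}{Z_s+cZ_f}. \tag{3}$$
Accordingly, set $c^*=e^{-\eta^*/\lambda}=\min\{1,\Delta Z_s/((1-\Delta)Z_f)\}$, with $c^*=1$ if $Z_f=0$.

The next lemma collects standard consequences of [4]–[6]. Appendix A gives the proof.

**Lemma 1.** Suppose Assumptions 1 and 2 hold.

(i) Every weak policy satisfies
$$C(u)+\eta P_{\rm fail}(u)=-\lambda\log D(t_0)+\frac\lambda2\,\mathbb E\int_{t_0}^T|u-b(t,X)|^2dt .$$

(ii) The closed-loop equation
$$X(t)=w(t)+\int_{t_0}^tb(s,X)\,ds \tag{4}$$
has a weak solution of finite energy. For any such solution, with filtration $(\mathcal F_t)$, the process $X$ is an $(\mathcal F_t)$-Wiener process under $d\widetilde{\mathbb P}=(D(t_0)/D(T))\,d\mathbb P$. In particular, $X$ has law $Q_c$.

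(iii) Problem 1 is strictly feasible, and $C^*=-\lambda\log(Z_s+c^*Z_f)-\eta^*\Delta$. Weak policies give the same value. A policy or weak policy is optimal if and only if its process $X$ solves (4) with $c=c^*$.

Thus the duality gap is zero and the optimal law is unique. It remains to decide whether (4) has a solution adapted to $w$.

## IV. Main Results

### A. Existence for Quasi-Analytic Dynamics

Let $\mathcal O=\mathcal X_s\times(t_0-1,T)$. For $(x,t)\in\mathcal O$, let $\xi(x,t)$ be the expectation of $e^{-S/\lambda}(\mathbb 1_{F^c}+c^*\mathbb 1_F)$ for the uncontrolled system started at $(x,t)$. This function is Borel and lies between positive constants.

Let $U_1,\dots,U_d$ be the columns of $\Sigma$, viewed as vector fields on $\mathcal O$, and let $U_0$ be $\partial_t$ plus the Stratonovich drift. The space-time generator is $\mathcal A=U_0+\frac12\sum_{j\ge1}U_j^2$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and that $f$ and $\Sigma$, as functions of $(x,t)$, belong to a quasi-analytic class $C\{M\}$. Then the directional derivatives
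$$u_j^*(x,t)=U_j\log\xi(x,t),\qquad j=1,\dots,d,$$
exist everywhere in $\mathcal O$. The closed loop under $u^*$ has a strong solution, and this gives the unique optimal policy of Problem 1.

Where $J=-\lambda\log\xi$ is differentiable, $u^*$ corresponds to the feedback $-R^{-1}G^\top\partial_xJ$ of [1].

*Proof.* **Step 1: orbits.** Let $\mathfrak L(p)$ be the span at $p$ of $U_0,\dots,U_d$ and their iterated brackets. Let $\phi_s$ be the flow of some $U_j$, let $U$ be one of these fields or brackets, and let $\omega$ be a covector annihilating $\mathfrak L(p)$. The function
$$s\mapsto\omega\big((D\phi_s(p))^{-1}U(\phi_s(p))\big)$$
belongs to $C\{M\}$. Its derivatives at zero are $\omega(\mathrm{ad}_{U_j}^iU(p))=0$, so it vanishes identically. Hence the flows preserve $\mathfrak L$.

The orbit theorem [22] says that the orbits of these flows are immersed submanifolds. Their tangent spaces form the smallest flow-invariant distribution containing the fields, and they contain the brackets. They therefore equal $\mathfrak L$.

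On each orbit, the fields and their brackets thus span the tangent space. By Hörmander's theorem [19], $\mathcal A-V/\lambda$ and the formal adjoint $\mathcal A^*$ are hypoelliptic there.

**Step 2: $\xi$ is smooth on each orbit.** Fix a ball $\mathcal B$ with compact closure in a chart of an orbit. Solve the Stratonovich equation in this chart. By uniqueness, its solution $z_r$ is the uncontrolled space-time process until the time $\sigma$ at which it leaves $\mathcal B$. The strong Markov property gives
$$\xi(p)=\mathbb E_p\Big[e^{-\int_0^{\vartheta}V(z_r)dr/\lambda}\,\xi(z_\vartheta)\Big]\quad\text{for stopping times }\vartheta\le\sigma. \tag{5}$$

Take $\varphi\in C_c^\infty(\mathcal B)$. Multiply the fields and $V$ by a cutoff that is supported in $\mathcal B$ and equals one near $\operatorname{supp}\varphi$. Let $\Pi_r$ and $\Pi_r^*$ be the Feynman–Kac semigroups of the resulting operator and its formal adjoint.

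Starting from $\operatorname{supp}\varphi$, the process leaves the region where the cutoff equals one within time $r$ with probability $o(r)$, uniformly. By (5), $\Pi_r\xi-\xi=o(r)$ uniformly on $\operatorname{supp}\varphi$. Therefore
$$\int\xi\,(\mathcal A-V/\lambda)^*\varphi=\lim_{r\downarrow0}\frac1r\int\xi\,(\Pi_r^*\varphi-\varphi)=\lim_{r\downarrow0}\frac1r\int\varphi\,(\Pi_r\xi-\xi)=0 .$$
So $\xi$ agrees almost everywhere in $\mathcal B$ with a smooth function $\tilde\xi$.

The expected occupation measure $\mu$ of $z$ before $\sigma$, started at $p$, solves $\mathcal A^*\mu=-\delta_p$ in $\mathcal B$. It is smooth away from $p$, and it has no atom at $p$ because the time coordinate increases. Hence $\xi(z_r)=\tilde\xi(z_r)$ almost surely on $\{r<\sigma\}$, for almost every $r$. Taking $\vartheta=r\wedge\sigma$ in (5), with $r\downarrow0$ along such values, gives $\xi(p)=\tilde\xi(p)$.

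It follows that $u^*$ exists everywhere. It is Borel, being a limit of difference quotients.

**Step 3: the closed loop.** Each $p\in\mathcal O$ has a neighborhood $N_p$ in its orbit on which $\log\xi$ is the restriction of a function in $C_c^\infty(\mathbb R^{n+1})$. The uncontrolled process from $p$ stays in $N_p$ for a positive time.

Before $t_f$ we have $D(t)=e^{-\int_{t_0}^tV/\lambda}\,\xi(x(t),t)$. Let $\vartheta\le t_f$ be the largest time such that $b=u^*(x(\cdot),\cdot)$ almost everywhere on $[t_0,\vartheta]$. This is a stopping time. On $\{\vartheta<t_f\}$, condition on the past at $\vartheta$ and apply Itô's formula in $N_p$, where $p=(x(\vartheta),\vartheta)$. The identity then persists for a positive time, which is a contradiction. Thus $b=u^*$ up to $t_f$.

Now take two finite-energy solutions of (4) with the same filtration and the same $w$. Let $\vartheta$ be the time at which their states first separate. On $\{\vartheta<t_f\}$, condition at $\vartheta$. By Lemma 1(ii), both states remain in the same $N_p$ for a positive time. There they solve one SDE with locally Lipschitz coefficients, so they agree. Hence they do not separate before $t_f$, and afterwards both are uncontrolled.

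This proves pathwise uniqueness. The Yamada–Watanabe argument [23] shows that the solution is strong, and Lemma 1(iii) completes the proof. ∎

**Remark 1.** Steps 2 and 3 also apply to smooth systems whose fields and brackets span $\mathbb R^{n+1}$ everywhere. This includes every system with $n=1$ that satisfies Assumption 1. The following example therefore has the least possible dimension.

### B. Nonexistence From Every Initial State

Consider a double integrator with a time-varying gain and a position-dependent speed limit:
$$dv=u\,dt+dw,\qquad dy=a(t)\,v\,dt, \tag{6}$$
$$\mathcal X_s=\{(v,y):|y|<1,\ -1<v<\beta(y)\}.$$
Take $R=\lambda=1$ and $V=\psi=0$, so the cost is the control energy.

**Theorem 2.** Suppose $C\{M\}$ is not quasi-analytic. There exist a nonnegative $1$-periodic $a\in C\{M\}$ and a continuous $\beta:\mathbb R\to[1,2]$ with the following property. Let $x_0\in\mathcal X_s$ be arbitrary, and let $[t_0,T)$ contain an integer. Then Assumptions 1 and 2 hold, $P_{\rm fail}(0)>0$, and for every $\Delta\in(0,P_{\rm fail}(0))$:

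(i) Problem 1 has no optimal policy.

(ii) There is $\delta>0$ such that, for any feasible policies $u_i$ with $C(u_i)\to C^*$, their failure events $F_i$ satisfy
$$\liminf_{i\to\infty}\mathbb P(F_i\,\triangle\,E)\ge\delta\quad\text{for every event }E\text{ determined by }w .$$

The gain will alternate between short *bursts*, during which $y$ moves, and *coasts*, during which $a=0$. During a coast the optimal feedback responds to the speed limit at the current position. Two nearby trajectories can see different limits, and so acquire different velocities under the same noise. The next burst turns this into a larger difference in position.

The difficulty is to prevent cancellations in infinitely many rounds. We do so by letting $\beta$ oscillate with very different periods in different places. One trajectory's limit is then settled while the other's is still random.

#### 1) A single coast

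Fix $\kappa\in(0,\frac12)$, $\tau>0$ and $c\in[\kappa,1-\kappa]$. Call $(v,B,H)$ *admissible* if $B\in[1,2]$, $v\in[-1+\kappa,B-\kappa]$, and $H:\mathbb R\to[0,1]$ is Borel and vanishes outside $(-1,B)$. The distance between two triples is $|v-v'|+|B-B'|+\|H-H'\|_{L^1}$.

Let $g$ solve $\partial_tg+\frac12\partial_v^2g=0$ on $[0,\tau)\times(-1,B)$, with zero boundary values and terminal value $H$. Define $\Phi(v,B,H)$ as the value at time $\tau$ of the solution of
$$dv_t=\partial_v\log\big(c+(1-c)g\big)(t,v_t)\,dt+dw_t,\qquad v_0=v, \tag{7}$$
with the drift switched off after exit from $(-1,B)$. Let $\Omega=\{\max_{t\le\tau}|w_t|\le\kappa/4\}$.

**Lemma 2.** There is $\tau_0(\kappa)>0$ such that the following hold for $\tau\le\tau_0(\kappa)$.

(a) For every $\rho>0$ there is $\epsilon=\epsilon(\kappa,\tau,\rho)>0$ such that, on $\Omega$, admissible triples within distance $\epsilon$ give values of $\Phi$ within $\rho$.

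(b) If $(v,B,H)$ is admissible and $B\le B'\le2$, then $\Phi(v,B,H)\le\Phi(v,B',H)$ on $\Omega$.

(c) For $\gamma,\delta>0$ there is $\rho=\rho(\kappa,\tau,\gamma,\delta)>0$ such that, if in (b) also $B'-B\ge\gamma$ and $\int H\ge\kappa$, then
$$\mathbb P\big(\Omega\cap\{\Phi(v,B',H)-\Phi(v,B,H)\le\rho\}\big)\le\delta .$$

The proof is in Appendix B. The constants do not depend on any regularity of $H$. This allows us to fix them before constructing $\beta$.

#### 2) Construction of the gain and the speed limit

*Amplitudes.* For $k\ge1$, set $\kappa_k=2^{-k-1}$. Choose $\tau_k\le\min\{\tau_0(\kappa_k),2^{-k-2}\}$ so that the corresponding event $\Omega$ has probability at least $1-2^{-k}$. Starting from $\gamma_1=\frac12$, apply Lemma 2 with $(\kappa_k,\tau_k)$ to make the following choices in turn.

- Choose $\rho_k\le2^{-k}\sqrt{\tau_k}$ as in (c), for $\gamma=2^{-k}\gamma_k$ and $\delta=4^{-k}$.
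- Choose $\epsilon_k\le\min\{\rho_k/40,\gamma_k\}$ so that distance $14\epsilon_k$ in (a) gives error at most $\rho_k/20$.
- Set $\gamma_{k+1}=\epsilon_k/2$.

Then $\epsilon_k$ decreases, $\sum_j\gamma_j\le1$, and $\sum_{j>k}\gamma_j\le\epsilon_k\le2^{-k}$.

*Times.* Choose $\tau_k'\le2^{-k-2}$ so that a Wiener process stays within $\epsilon_{k+1}$ of its starting point for time $\tau_k'$ with probability at least $1-\epsilon_{k+1}$. Put $r_k=\sum_{j\ge k}(\tau_j'+\tau_j)\le\frac12$.

*Round $k$* is the interval $[r_{k+1},r_k]$. It consists of a burst of length $\tau_k'$ followed by a coast of length $\tau_k$. Round $k-1$ follows round $k$, and the rounds accumulate at time zero.

Choose $\varphi_k$ as in (2), supported inside burst $k$. Set $a=\sum_kA_k\varphi_k$ on $[0,1]$ and extend it periodically. We will have $0<A_k\le2^{-k}\min\{1,1/C_{\varphi_k}\}$, so $a\in C\{M\}$.

Under the uncontrolled dynamics, the state at the end of burst $k$ is a nondegenerate Gaussian vector, given the state at its start. Let $\sigma_k$ be the standard deviation of its position component. There is also a constant $L_k$ such that shifting the initial position by $e$ changes the expectation of any $[0,1]$-valued function of this vector by at most $L_k|e|$. Both constants depend only on burst $k$.

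*Oscillations.* We choose $A_1,\theta_1,A_2,\theta_2,\dots$ in this order, where each $\theta_k:\mathbb R\to[0,1]$ is continuous with compact support. Write
$$\beta_k=1+\sum_{j<k}\gamma_j\theta_j,\qquad \beta=1+\sum_{j\ge1}\gamma_j\theta_j .$$
Take $A_k$ so small that
$$|\beta_k(y)-\beta_k(\bar y)|\le\epsilon_{k+1}\quad\text{whenever }|y-\bar y|\le3A_k, \tag{8}$$
and, for $k\ge2$,
$$60A_k\le A_{k-1}\rho_k,\qquad 9L_{k-1}A_k\le\epsilon_k. \tag{9}$$
Let $\ell_k$ be the power of $\frac12$ satisfying
$$A_k\rho_{k+1}/20<\ell_k\le A_k\rho_{k+1}/10. \tag{10}$$
Choose an integer $K=K_k$ with
$$K\ge4\epsilon_k^{-2},\qquad \ell_k/K<\sigma_k,\qquad K^{-1}+2K^{-1/2}(1+\ell_k/\sigma_k)\le2^{-k}. \tag{11}$$

Divide $[-1,1)$ into half-open *cells* of length $\ell_k$, numbered $i=1,\dots,2/\ell_k$. On cell $i$, define
$$\theta_k(y)=2\operatorname{dist}(y/p_i,\mathbb Z),\qquad p_i=\ell_kK^{-2i},$$
and set $\theta_k=0$ elsewhere. This function is continuous and vanishes on $\ell_k\mathbb Z$.

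The series for $\beta$ converges uniformly, so $\beta$ is continuous with values in $[1,2]$. By (9) and (10), the $\ell_k$ decrease. The grids are therefore nested, and
$$\beta\ge\beta_k\ \text{ everywhere},\qquad \beta=\beta_k\ \text{ on }\ell_k\mathbb Z. \tag{12}$$

#### 3) Separation survives one round

Fix $x_0$, $t_0\le0<T$ and $c\in(0,1)$. Since $c\le D\le1$, Lemma 1(ii) and Bayes' formula give
$$\mathbb P(E\mid\mathcal F_t)\le c^{-1}\,\widetilde{\mathbb P}(E\mid\mathcal F_t) \tag{13}$$
for every event $E$ and every finite-energy solution of (4). We also use the following consequence of unimodality:
$$\text{if }N\text{ is Gaussian with standard deviation }s,\text{ then }N/p\bmod1\text{ has density at most }1+p/s. \tag{14}$$

At the start of round $k$, the predicted position after the burst is
$$Y_k=y(r_{k+1})+A_kv(r_{k+1}).$$

**Lemma 3.** Let $\mathcal K\subset\mathcal X_s$ be compact. The following holds for all sufficiently large $k$, depending on $\mathcal K$, $c$ and $T$. Let $X,X'$ be finite-energy solutions of (4) on one filtered space, whose driving Wiener processes have the same increments during round $k$. Let $\mathcal G$ be the event that both states remain in $\mathcal K$ on $[t_0,T]$. Then
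$$\mathbb P\big(\mathcal G,\ |Y_k-Y_k'|\ge3\ell_k,\ |Y_{k-1}-Y_{k-1}'|<3\ell_{k-1}\big)\le12\cdot2^{-k}/c .$$

*Proof.* **Step 1: terminal data for the coast.** Take $k$ so large that $r_{k-1}<T$. Let $h(t,v,y)$ be the uncontrolled probability of remaining in $\mathcal X_s$ during $[t,T]$, and put $H_y(v)=h(r_k,v,y)$.

Let $\widehat H_y(v)$ be the expectation of $h$ at the end of burst $k-1$, starting from $(v,y)$ at time $r_k$ and ignoring exits during that burst. Define
$$\overline H_y(v)=\mathbb 1_{\{-1<v<\beta_{k-1}(y)\}}\widehat H_y(v).$$

Let $y$ be a position occurring in $\mathcal K$, so that $|y|<1-3A_{k-1}$ for large $k$, and let $v\in(-1,2)$. With probability at least $1-\epsilon_k$, the velocity changes by at most $\epsilon_k$ during burst $k-1$. The position then moves by at most $3A_{k-1}$. On this event, (8) and (12) give two conclusions.

- If $-1+\epsilon_k<v<\beta_{k-1}(y)-2\epsilon_k$, the path survives the burst.
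- If $v>\beta_{k-1}(y)+2\epsilon_k$, the velocity exceeds one throughout. The position travels at least $A_{k-1}\ge\ell_{k-1}$ and meets $\ell_{k-1}\mathbb Z$, where the speed limit is violated.

The remaining values of $v$ have measure at most $5\epsilon_k$. Hence $\|H_y-\overline H_y\|_{L^1}\le8\epsilon_k$. Using (8) and (9) once more,
$$\|H_y-\overline H_{\bar y}\|_{L^1}\le10\epsilon_k\quad\text{if }|y-\bar y|\le3A_k. \tag{15}$$

A path whose velocity stays sufficiently close to zero is safe. So $\int H_y$ has a positive lower bound independent of $k$ and of the position $y$ in $\mathcal K$. For large $k$ we therefore have $\int\overline H_y\ge\kappa_k$ and $c\in[\kappa_k,1-\kappa_k]$. Since $\beta_k\to\beta$ uniformly, we also have $-1+\kappa_k\le v\le\beta_k(y)-\kappa_k$ on $\mathcal K$.

**Step 2: response to the speed limit.** Let $(\bar v,\bar y)$ be the first state at the start of round $k$, and let $(v_1,q)$ be that state at the end of the burst. Primes denote the second solution. We may restrict to the event that both starting states lie in $\mathcal K$. Using the common noise of coast $k$, define
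$$\Psi(\theta)=\Phi\big(\bar v,\ \beta_k(\bar y)+\gamma_k\theta,\ \overline H_{\bar y}\big),\qquad\theta\in[0,1],$$
and define $\Psi'$ likewise. We discard three events.

- The coast noise lies outside $\Omega$. This has probability at most $2^{-k}$.
- On $\Omega$, one of $\Psi,\Psi'$ increases by at most $\rho_k$ between two consecutive points of $2^{-k}\mathbb Z\cap[0,1]$. By Lemma 2(c), this has probability at most $2\cdot2^{-k}$.
- One of the velocities changes by more than $\epsilon_{k+1}$ during burst $k$. By (13), this has probability at most $2\cdot2^{-k}/c$.

During the coast, the position equals $q$, and $D=c+(1-c)h$ until failure. Thus (4) becomes (7), and $v(r_k)=\Phi(v_1,\beta(q),H_q)$ on the remaining part of $\mathcal G$.

There we have $|q-\bar y|\le3A_k$. Suppose $|\theta-\theta_k(q)|\le\epsilon_k$. Then $(v_1,\beta(q),H_q)$ differs from the triple defining $\Psi(\theta)$ by at most $\epsilon_k$, $3\epsilon_k$ and $10\epsilon_k$ in its three entries, by (8) and (15). Lemma 2(a) and (9) now give
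$$\big|Y_{k-1}-\bar y-A_{k-1}\Psi(\theta)\big|\le A_{k-1}\rho_k/10. \tag{16}$$
The same estimate holds for the second solution.

Finally, $|q-Y_k|\le A_k\epsilon_{k+1}<\ell_k/2$, and likewise for $q'$. So $|Y_k-Y_k'|\ge3\ell_k$ forces $q$ and $q'$ into different cells.

**Step 3: the two limits are settled at different times.** Let $t_e$ be the end of burst $k$, and set $Y(t)=y(t)+v(t)\int_t^{t_e}a$. Then $Y(t_e)=q$ and $dY=(\int_t^{t_e}a)\,dX$.

Under $\widetilde{\mathbb P}$, the increment $q-Y(t)$ is centered Gaussian and independent of $\mathcal F_t$. Its standard deviation decreases continuously from $\sigma_k$ to zero. Put $p_0=\ell_k$, and choose deterministic times $t^0<t^1<\cdots$ at which this standard deviation equals $p_i/K$.

If $Y(t^0)$ and $q$ lie in different intervals of the grid $\ell_k\mathbb Z$, then either $|q-Y(t^0)|>\ell_kK^{-1/2}$ or $\operatorname{dist}(q,\ell_k\mathbb Z)\le\ell_kK^{-1/2}$. By Chebyshev's inequality, (11), (13) and (14), this has probability at most $2^{-k}/c$. Discard it for both solutions.

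Let $i$ and $j$ be the cells of $Y(t^0)$ and $Y'(t^0)$. They are $\mathcal F_{t^0}$-measurable, and only the case $i\ne j$ remains. Condition on them, and by symmetry suppose $i<j$. Set
$$\bar\theta=2\operatorname{dist}(Y(t^i)/p_i,\mathbb Z).$$
Except with conditional probability at most $1/(cK)\le2^{-k}/c$, we have $|q-Y(t^i)|\le p_iK^{-1/2}$. Discard the exception. Then $|\bar\theta-\theta_k(q)|\le\epsilon_k$.

Suppose now that $|Y_{k-1}-Y_{k-1}'|<3\ell_{k-1}$. By (10) and (16), $\theta_k(q')$ belongs to
$$I=\Big\{\theta\in[0,1]:\Big|\Psi'(\theta)-\Psi(\bar\theta)-\frac{\bar y-\bar y'}{A_{k-1}}\Big|\le\frac{\rho_k}2\Big\}.$$
By Lemma 2(b) and Step 2, $I$ is an interval containing at most one point of $2^{-k}\mathbb Z$. Its length is at most $2^{1-k}$.

The set $I$ depends only on $\mathcal F_{t^i}$ and the coast noise, and that noise is independent of $\mathcal F_{t_e}$. Given both, (13) bounds the law of $q'$ by $1/c$ times a Gaussian law of standard deviation $p_i/K\ge p_j$. The map $s\mapsto2\operatorname{dist}(s,\mathbb Z)$ sends the uniform law modulo one to the uniform law on $[0,1]$. So, whenever $I$ has length at most $2^{1-k}$, (14) bounds by $4\cdot2^{-k}/c$ the conditional probability that $q'$ lies in cell $j$ and $\theta_k(q')\in I$.

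Adding the discarded probabilities gives at most $12\cdot2^{-k}/c$. ∎

#### 4) Proof of Theorem 2

Assumption 1 is immediate. From any $x_0\in\mathcal X_s$, a velocity path that moves quickly to zero and stays there is safe, and so are all uniformly close paths. Thus $P_{\rm fail}(0)<1$. The velocity can also reach $-1$, so $P_{\rm fail}(0)>0$.

By periodicity, assume $t_0\le0<T$. Since $\Delta<P_{\rm fail}(0)$, we have $c=c^*\in(0,1)$.

*Part (i).* Suppose an optimal policy exists. By Lemma 1, (4) has a solution $X=\Lambda(w)$, with $\Lambda$ measurable and nonanticipative.

Take an independent Wiener process $\tilde w$ starting at time zero, and use the joint filtration. Form $w^N$ by replacing the increments of $w$ on $[0,r_{N+1}]$ with those of $\tilde w$. Then $X^N=\Lambda(w^N)$ solves (4) with noise $w^N$.

All $w^N$ have the same law, and $w^N\to w$ uniformly. Lusin's theorem therefore gives
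$$X^N\to X\quad\text{uniformly, in probability}. \tag{17}$$

Since $Q_c(F)<1$, the first trajectory stays in some compact subset of $\mathcal X_s$ with probability $p>0$. Let $\mathcal K\subset\mathcal X_s$ be a compact neighborhood of that subset. By (17), both trajectories stay in $\mathcal K$ with probability at least $p-o(1)$.

The variables $Y_N$ and $Y_N^N$ are conditionally independent given $\mathcal F_0$. Under $\widetilde{\mathbb P}$, given the past at the start of coast $N+1$, the variable $Y_N$ is Gaussian with standard deviation $A_N\sqrt{\tau_{N+1}}$. By (10) and (13),
$$\mathbb P\big(|Y_N-Y_N^N|<3\ell_N\big)\le\frac{6\ell_N}{cA_N\sqrt{2\pi\tau_{N+1}}}\le\frac{2^{-N}}c .$$

Fix $k_0$ so large that Lemma 3 applies for $k>k_0$ and $12\cdot2^{-k_0}/c<p/2$. Apply that lemma to rounds $N,N-1,\dots,k_0+1$. This gives
$$\liminf_{N\to\infty}\mathbb P\big(|Y_{k_0}-Y_{k_0}^N|\ge3\ell_{k_0}\big)\ge p/2,$$
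which contradicts (17).

*Part (ii).* On path space, let $W(X)=X-\int b(s,X)\,ds$. Under $Q_c$, this is a Wiener process for the filtration of $X$. Put
$$\varpi=Q_c(F\mid W),\qquad\delta=\mathbb E_{Q_c}\min\{\varpi,1-\varpi\}.$$

Suppose $\delta=0$. Then $D(T)$ is a function of $W$, so the martingale $1/D(t)=\mathbb E_{Q_c}[1/D(T)\mid\mathcal F_t]$ is adapted to $W$. Since $d(1/D)=-(b/D)\,dW$, the process $\int b\,ds$ is adapted to $W$, and hence so is $X$. This contradicts (i). Thus $\delta>0$.

Let $X_i$ correspond to $u_i$, and let $\mu_i$ be its law. The entropy bound $\mathrm{KL}(\mu_i\|P)\le\frac12\mathbb E\int u_i^2$ of [6, Proposition 1], together with feasibility, gives
$$\mathrm{KL}(\mu_i\|Q_c)\le C(u_i)-C^*\to0 .$$
So $\mu_i\to Q_c$ in total variation. Lemma 1(i) also gives $\mathbb E\int|u_i-b(t,X_i)|^2dt\to0$. Hence $W(X_i)-w\to0$ uniformly, in probability.

Write $E=\{w\in\mathcal E\}$ for a Borel set $\mathcal E$. Approximating $\mathbb 1_{\mathcal E}$ in $L^1(P)$ by bounded Lipschitz functions shows that $\mathbb 1_{\mathcal E}(W(X_i))-\mathbb 1_{\mathcal E}(w)\to0$ in $L^1$. Therefore
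$$\mathbb P(F_i\triangle E)\to Q_c\big(F\triangle\{W\in\mathcal E\}\big)\ge\delta .\qquad∎$$

### C. The Exact Threshold

**Theorem 3.** For a class $C\{M\}$ as in Section II-C, the following are equivalent.

(a) The class is quasi-analytic.

(b) Problem 1 has an optimal policy whenever Assumptions 1 and 2 hold and $f,\Sigma\in C\{M\}$.

(c) Statement (b) holds for single-input systems in $\mathbb R^3$ with $V=\psi=0$ and a Euclidean ball as safe set.

*Proof.* Theorem 1 shows that (a) implies (b), and (b) implies (c). Suppose (a) fails, and take the system and the planar set $\mathcal X_s$ of Theorem 2.

There is $\chi\in C\{M\}$ with $0\le\chi\le1$ and $\{\chi>0\}=\mathcal X_s$. To construct it, cover $\mathcal X_s$ by the positivity sets of countably many products of functions (2) supported in $\mathcal X_s$, and sum these products with sufficiently small coefficients.

Using a cutoff of the same class, choose a compactly supported $\zeta\in C\{M\}$ with
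$$\zeta(v,y)=\sqrt{16-v^2-y^2}-\chi(v,y)\quad\text{on }[-2,2]^2 .$$
Append to (6) the equation
$$dz=\big(a(t)\,v\,\partial_y\zeta+\tfrac12\partial_v^2\zeta\big)dt+\partial_v\zeta\,(u\,dt+dw),\qquad z(t_0)=\zeta(x_0).$$
The enlarged system satisfies Assumption 1, and its coefficients belong to $C\{M\}$. By Itô's formula, $z=\zeta(v,y)$ under every policy.

The point $(v,y,\zeta(v,y))$ lies in the open ball of radius $4$ when $(v,y)\in\mathcal X_s$, and on its boundary when $(v,y)\in\partial\mathcal X_s$. With this ball as safe set, every policy has the same exit time, cost and failure event as in the planar problem. By Theorem 2, (c) fails. ∎

## V. Conclusion

Under the matching condition, a feasible chance-constrained problem has no duality gap and has a unique optimal law. Whether a noise-adapted policy realizes this law is a separate question. Among Denjoy–Carleman classes, quasi-analyticity of the dynamics is exactly what guarantees it. For merely smooth dynamics, the strong solvability hypothesis of [1] cannot be removed, even for a linear system in the plane or for a ball in three dimensions.

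The two examples have complementary limitations. The planar one covers every initial state but has a rough boundary. The ball example has a smooth boundary but covers only initial states on a surface. We have not determined how much boundary regularity restores existence for the double integrator (6).

## Appendix

### A. Proof of Lemma 1

(i) Finite energy implies that the law of $X$ is absolutely continuous with respect to $P$ [6, Proposition 1]. Hence
$$\log D(t)-\log D(t_0)=\int_{t_0}^tb^\top dw+\int_{t_0}^t\big(b^\top u-\tfrac12|b|^2\big)ds .$$
The left side is bounded. Localization and the Cauchy–Schwarz inequality give $\mathbb E\int|b|^2<\infty$. Now take expectations, use $-\lambda\log D(T)=S+\eta\mathbb 1_F$, and complete the square.

(ii) Under $Q_c$, Girsanov's theorem makes $X-\int b$ a Wiener process. The energy is finite because $D$ is a martingale bounded above and away from zero. Conversely, for a finite-energy solution of (4), the ratio $D(t_0)/D(t)$ is the stochastic exponential of $-\int b^\top dw$. It is bounded, so Girsanov's theorem applies again.

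(iii) By (i), every feasible weak policy costs at least the stated value, and equality forces $u=b$ with $c=c^*$. By (ii) and (3), a solution of (4) with $c=c^*$ is feasible and satisfies $\eta^*(P_{\rm fail}-\Delta)=0$. It therefore attains the value.

It remains to approach this value with policies. Fix $c\in(0,c^*)$, so that $Q_c(F)<\Delta$. Stop $b$ when $\int|b|^2$ reaches a level $K$. On each interval of a uniform time grid, replace the stopped drift by its average over the preceding interval, using zero on the first one. The resulting closed loop can be solved interval by interval, so it is adapted to $w$. Its control still satisfies $\int|u|^2\le K$.

As the mesh tends to zero, these drifts converge in $L^2(dt)$ on every path. Their Girsanov densities converge in probability, and hence in $L^1(P)$. The failure probability, the mean of $S$ and the energy therefore converge. As $K\to\infty$, the stopped densities converge boundedly to that of $Q_c$, and the energies converge monotonically. Switching the controls off after $t_f$ can only lower the cost.

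We thus obtain strictly feasible policies whose costs are asymptotically at most
$$-\lambda\log(Z_s+cZ_f)+\lambda Q_c(F)\log c .$$
Letting $c\uparrow c^*$ completes the proof. ∎

### B. Proof of Lemma 2

In this appendix, write $\xi=c+(1-c)g$ and $b=\partial_v\log\xi$. By odd reflection at both endpoints, $g$ extends to a solution of the backward heat equation on $\mathbb R$ that is bounded by one. On $(-1,B)$ we have $\kappa\le\xi\le1$. The Gaussian derivative estimates then give
$$|b|\le\kappa^{-1}(\tau-t)^{-1/2},\qquad|\partial_vb|\le2\kappa^{-2}(\tau-t)^{-1}. \tag{18}$$
Require $2\sqrt{\tau_0}/\kappa\le\kappa/4$. On $\Omega$, a solution with admissible data then stays in $[-1+\kappa/2,B-\kappa/2]$.

*Part (a).* Let $\Gamma_B$ be the Dirichlet heat kernel of $(-1,B)$. Fix $r\in(0,\tau)$. The image series for $\Gamma_B$ shows that, for $t\le\tau-r$, both $g$ and $\partial_vg$ are uniformly Lipschitz in $(B,H)\in[1,2]\times L^1$.

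For triples at distance $\epsilon<\kappa/2$, both solutions stay in the smaller of the two intervals. By (18) and Gronwall's inequality, they differ at time $\tau-r$ by at most $C(\kappa,\tau,r)\epsilon$. The remaining time adds at most $4\sqrt r/\kappa$. Choose $r$ first and then $\epsilon$.

*Part (b).* Use primes for the wall $B'$, and put $e=g'-g$. By the strong Markov property,
$$e(t,v)=\int_0^{\tau-t}\nu(r,v)\,g'(t+r,B)\,dr,$$
where $\nu$ is the density of the time of exit through $B$:
$$\nu(r,v)=\sum_{i\in\mathbb Z}\frac{d_i}{\sqrt{2\pi r^3}}\exp\Big(-\frac{d_i^2}{2r}\Big),\qquad d_i=B-v+2i(B+1).$$
For $v\in[-1+\kappa/2,B-\kappa/2]$, we have $d_0\ge\kappa/2$ and $|d_i|\ge d_0+\kappa$ for $i\ne0$. Hence $\partial_v\log\nu=d_0/r-1/d_0+o(1)$ as $r\downarrow0$, uniformly in $v$ and $B$.

For small $\tau_0$, it follows that $\partial_ve\ge\kappa e/(4(\tau-t))$. Decrease $\tau_0$ further so that $\kappa/(4r)-1/(\kappa\sqrt r)\ge1$ for $r\le\tau_0$. Then, on the same range of $v$,
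$$b'-b=\frac{1-c}{\xi'}\,(\partial_ve-eb)\ge\kappa e\ge0 .$$
On $\Omega$, the difference of the two solutions therefore satisfies
$$\frac d{dt}(v_t'-v_t)\ge\alpha_t\,(v_t'-v_t)+\kappa e(t,v_t),\qquad|\alpha_t|\le\frac{2}{\kappa^2(\tau-t)}. \tag{19}$$
It starts at zero and so stays nonnegative. This proves (b).

*Part (c).* At least $\kappa/2$ of the mass of $H$ lies in $[-1+\kappa/4,B-\kappa/4]$. The difference $\Gamma_{B'}-\Gamma_B$ is continuous and strictly positive at interior points. By compactness, $e$ has a positive lower bound, depending only on $\kappa,\tau,\gamma$, for $t\le\tau/2$ and $v\in[-1+\kappa/2,B-\kappa/2]$. So (19) gives
$$v_{\tau/2}'-v_{\tau/2}\ge\rho_*(\kappa,\tau,\gamma)>0\quad\text{on }\Omega .$$

We must show that this gap does not collapse at time $\tau$, where (18) degenerates. Let $z_t(s)$ solve the equation with wall $B'$, starting from $s\in(-1,B')$ at time $\tau/2$. Let $\sigma$ be its exit time. For $t<\sigma\wedge\tau$, the derivative $\mathcal J_t=\partial_sz_t$ satisfies
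$$\log\mathcal J_t=\int_{\tau/2}^t\Big(\frac{\partial_v^2\xi'}{\xi'}-b'^2\Big)(r,z_r)\,dr .$$
We claim that
$$\mathbb E\big[\mathbb 1_{\{\sigma>t\}}|\log\mathcal J_t|\big]\le3\kappa^{-2}\quad\text{for all }s\text{ and all }t<\tau. \tag{20}$$

To prove this, let $\mathbb E_0$ denote expectation when $z$ is a Wiener process started at $s$, and use the reflected extension of $\xi'$. Then $\xi'$, $\partial_v\xi'$ and $\partial_v^2\xi'$ are martingales along $z$. Two applications of the Itô isometry give
$$\int_{\tau/2}^\tau(\tau-r)\,\mathbb E_0(\partial_v^2\xi')^2dr\le\int_{\tau/2}^\tau\mathbb E_0(\partial_v\xi')^2dr\le1 .$$

The controlled law has density process $\xi'(t\wedge\sigma,z_{t\wedge\sigma})/\xi'(\tau/2,s)$. Under it, $m_t=(\partial_v^2\xi'/\xi')(t\wedge\sigma,z_{t\wedge\sigma})$ is therefore a martingale. Optional stopping gives $\mathbb Em_t^2\le\kappa^{-2}\,\mathbb E_0(\partial_v^2\xi'(t,z_t))^2$. Consequently,
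$$\mathbb E\Big(\int_{\tau/2}^tm_r\,dr\Big)^2=2\int_{\tau/2}^t(t-r)\,\mathbb Em_r^2\,dr\le2\kappa^{-2},\qquad\mathbb E\int_{\tau/2}^{t\wedge\sigma}b'^2dr\le\kappa^{-2}.$$
These two bounds prove (20).

Let $I=[v_{\tau/2},v_{\tau/2}']$. On $\Omega$, the comparison in (b) gives $v_t\le z_t(s)\le v_t'$ for all $s\in I$, so none of these paths exits. By Jensen's inequality,
$$\log\frac{v_t'-v_t}{|I|}\ge\frac1{|I|}\int_I\log\mathcal J_t(s)\,ds .$$
Condition at time $\tau/2$, apply (20), and let $t\uparrow\tau$ using Fatou's lemma. This yields
$$\mathbb E\Big[\mathbb 1_\Omega\Big(\log\frac{v_\tau'-v_\tau}{|I|}\Big)^-\Big]\le3\kappa^{-2}.$$
Markov's inequality proves (c) with $\rho=\rho_*\exp(-3/(\kappa^2\delta))$. ∎
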